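\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\qedsymbol}{\rule{.1in}{.1in}}
\newenvironment{remark}{\par\medskip\noindent{\sc Remark.}}
  {\hfill\rule{.1in}{.1in}\par\medskip}

\newcommand{\tr}{{\rm t}}
\newcommand{\E}{{\rm E}\,}
\newcommand{\Var}{{\rm Var}\,}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\fic}{{\rm FIC}}
\newcommand{\mse}{{\rm mse}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\one}{{\bf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Focussed Risk Estimation with Exponentially Small Bias\\
in the Linear Hazard Regression Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
A focussed information criterion ranks estimators of a cumulative
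hazard by their estimated mean squared errors. In Aalen's linear
hazard model the existing risk estimate is designed for submodel
estimators, and we show that its bias can be as large as the variances
under comparison. We construct risk estimates for every square
integrable estimator, including those formed after model selection.
We assume that the full model holds, that censoring is independent,
that the hazards have a bounded integrated envelope, and that there is
a known positive lower bound on the probability of staying at risk to
the end. Relative to the risk plus the variance scale of the full model,
the bias is $O(e^{-c/\lambda})$ for all designs with largest leverage
$\lambda\le c/\log n$, and $O(e^{-cn})$ for typical sub-Gaussian
designs with up to $cn$ covariates. Both exponents have the best
possible order. For submodel estimators, with a fixed number of bounded
and non-degenerate covariates, the correction adds no variance to first
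order. For irregular estimators its variance may be large.

\bigskip
\noindent{\bf Keywords and phrases:}
Aalen's linear model, covariance penalty, focussed information
criterion, post-selection estimator, Stein identity

\section{Introduction: How Well Can a Risk Be Estimated?}

Suppose that $n$ individuals are followed over a time window
$[0,\tau]$. Individual $i$ has a non-random covariate vector
$x_i\in\mathbb R^r$, a life-length $T_i^0$ and a censoring time $C_i$,
and we see $T_i=\min\{T_i^0,C_i\}$ and $\delta_i=\one\{T_i^0<C_i\}$.
In the model of Aalen (1980), treated at length in Andersen, Borgan,
Gill and Keiding (1993), the hazard rates are
$$h_i(u)=x_i^\tr\alpha(u)\ge0\quad\text{for }0\le u\le\tau,$$
with $\alpha$ an unknown vector function. For a chosen covariate vector
$x$ and time $t\in(0,\tau]$, the focus parameter and the risk of an
estimator $F$ of it are
$$H=\int_0^t x^\tr\alpha(u)\dd u\quad\text{and}\quad R(F)=\E(F-H)^2.$$

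Hjort (2008) approximated $nR(F)$ when $F$ is the Aalen estimator in a
submodel, and built a nearly unbiased estimate of the approximation.
This is his focussed information criterion (FIC). Its formal support
comes from a local framework, with $r$ fixed and omitted effects of size
$n^{-1/2}$. Here we ask how small the bias of a risk estimate can be
made when the omitted effects have any size, when $r$ grows with $n$,
and when $F$ is any estimator at all, such as the one finally reported
after selection.

Put $S_0=\sum_i x_ix_i^\tr$ and $\bar h(u)=\max_ih_i(u)$. We work
throughout under the following condition, where $p\in(0,1)$ is known
and $0<\Lambda<\infty$.
\begin{itemize}
\item[(A)] The model holds, $S_0$ is invertible, and all the $T_i^0$
and $C_i$ are independent. Moreover $\Pr\{T_i\ge\tau\}\ge p$ for each
$i$, and $\int_0^\tau\bar h(u)\dd u\le\Lambda$.
\end{itemize}
No smoothness is asked of $\alpha$, and each individual may have its own
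unknown censoring distribution. The largest leverage and the variance
scale of the full model are
$$\lambda=\max_i x_i^\tr S_0^{-1}x_i\quad\text{and}\quad
  v=x^\tr S_0^{-1}x.$$

We give explicit statistics $\wh R_m(F)$, for $m=1,2,\ldots$, which use
$F$ only through its values on modified copies of the data. Our main
result is that, for a suitable $m$ and all square integrable $F$,
$$\frac{|\E\wh R_m(F)-R(F)|}{R(F)+v}\le
\begin{cases}
Ke^{-c/\lambda}&\text{for every design with }\lambda\le c/\log n,\\
Ke^{-cn}&\text{for typical sub-Gaussian designs with }r\le cn.
\end{cases}$$
The positive constants depend only on $p$, $\Lambda$ and, in the second
line, the sub-Gaussian constant. For no risk estimate can the exponents
be of larger order, as one-way layouts show for the first line and
designs with an intercept for the second.

Section \ref{s:setup} sets up the estimators and the data modification.
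Section \ref{s:cov} derives an exact covariance identity and bounds its
remainder, and the main result follows in Section \ref{s:risk}.
Section \ref{s:fic} returns to submodels with a fixed number of bounded
covariates, finds the bias of the original FIC, and shows that it can be
removed at no first-order cost in variance. An example and the lower
bounds occupy Section \ref{s:exact}, and Section \ref{s:end} collects
some remarks.

The FIC goes back to Claeskens and Hjort (2003); see Claeskens and Hjort
(2026) for a review. Gandy and Hjort (2009) extend the criterion of
Hjort (2008) to models with some time-constant effects, again by
first-order arguments, and suggest the bootstrap for the risk of the
selected estimator. The most accurate FIC risk estimates known to us are
those of D\ae hlen, Hjort and Hob\ae k Haff (2024), which are correct to
order $o(1/n)$ for a class of estimators including quantiles and maximum
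likelihood estimators in misspecified models.

Our estimates are covariance penalties in the tradition of Stein (1981)
and Efron (2004). The device of removing one event at a time is that of
the Poisson identity in Hudson (1978). Chen and Lei (2025) give an
approximate Stein formula for binomial probabilities, where, as here,
exact unbiasedness is in general unavailable. In the hazard model,
removing an event also changes later risk sets, and we repair this by
iteration. The resulting chains of hat matrices resemble those in the
higher order influence functions of Robins, Li, Tchetgen and van der
Vaart (2008).

\section{Estimators and Modified Records}\label{s:setup}

The {\it record} of individual $i$ is $Z_i=(T_i,\delta_i)$ if
$T_i<\tau$, and is the symbol $\circ$ otherwise. An estimator is a
measurable function of $Z_1,\ldots,Z_n$. The record determines
$Y_i(u)=\one\{T_i\ge u\}$ and
$N_i(u)=\one\{T_i\le u,\,T_i<\tau,\,\delta_i=1\}$ on $[0,\tau]$, and the
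processes $M_i(u)=N_i(u)-\int_0^uY_ih_i\dd s$ are orthogonal
martingales. If $g(u)$ depends only on $u$ and on records other than
$Z_j$, then conditioning on those records gives
\begin{equation}\label{e:comp}
\E\int_0^t g\dd N_j=\E\int_0^t g\,Y_jh_j\dd u,
\end{equation}
provided $g\ge0$ or the right side converges absolutely. Such a $g$ may
depend on the future of the other individuals.

Write $S(u)=\sum_iY_i(u)x_ix_i^\tr$, and let $\chi(u)$ be the indicator
of $S(u)\succeq(p/2)S_0$, in the positive semidefinite order. Define
$$k_i(u)=\chi(u)Y_i(u)\,x^\tr S(u)^{-1}x_i,\qquad
  L_{ij}(u)=\chi(u)Y_i(u)Y_j(u)\,x_i^\tr S(u)^{-1}x_j,$$
both being zero when $\chi(u)=0$. The matrix $L$ is an orthogonal
projection, and with $\bar v=2v/p$ we have
\begin{gather}
\sum_ik_ih_i=\chi\,x^\tr\alpha,\qquad
\sum_jL_{ij}h_j=\chi Y_ih_i,\label{e:repro}\\
\sum_ik_i^2=\chi\,x^\tr S^{-1}x\le\bar v,\qquad
\sum_jL_{ij}^2=L_{ii}\le2\lambda/p.\label{e:squares}
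\end{gather}
The full-model Aalen estimator and its usual variance estimate, stopped
if the risk set degenerates, are
$$\wh H=\sum_j\int_0^tk_j\dd N_j\quad\text{and}\quad
  \wh V=\sum_j\int_0^tk_j^2\dd N_j.$$
On the event $\Omega=\{\chi(\tau)=1\}$ no stopping occurs. Let
$\eps=\Pr(\Omega^c)$.

Besides $\lambda$ we use a second description of the design. The
matrices $P_i=S_0^{-1/2}x_ix_i^\tr S_0^{-1/2}$ sum to $\Id$. Put
$\gamma=10^{-5}p^3$ and define the {\it effective size} $\nu$ by
\begin{equation}\label{e:nu}
e^{-\nu}=\sup\Pr\Bigl\{\Bigl\|\sum_i(y_i-\E y_i)P_i\Bigr\|>\gamma\Bigr\}.
\end{equation}
Here $\|\cdot\|$ is the operator norm, and the supremum is over all
independent zero-one variables $y_1,\ldots,y_n$. Since
$\sum_i\E Y_i(\tau)P_i\succeq p\,\Id$,
\begin{equation}\label{e:eps}
\eps\le e^{-\nu}\quad\text{and}\quad\eps\le r\exp\{-p/(8\lambda)\}.
\end{equation}
The first bound holds because $\gamma\le p/2$. The second is the matrix
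Chernoff inequality (Tropp, 2012): if a sum of independent positive
semidefinite $r\times r$ matrices, each of norm at most $\lambda$, has a
mean with least eigenvalue $\mu$, then its own least eigenvalue is at
most $\mu/2$ with probability at most $re^{-\mu/(8\lambda)}$.

The data modification is as follows. Let $\rho_iF$ be the value of $F$
when $Z_i$ is replaced by $\circ$, so that individual $i$ is treated as
alive and under observation to the end. Put
$$\nabla_iF=F-\rho_iF.$$
The $\rho_i$ are commuting idempotent operators, and so are the
$\nabla_i$. For a set $B$ of individuals, $\rho_B$ and $\nabla_B$ denote
the products over $i\in B$. As $\Pr\{Z_i=\circ\}\ge p$, we have
$\E(\rho_BF)^2\le p^{-|B|}\E F^2$. This supplies the integrability
needed below whenever $\E F^2<\infty$, which we assume from now on.

\section{Bias and Covariance Calculations}\label{s:cov}

Put $\xi(u)=\sum_j\int_0^uk_j\dd M_j$ and $\xi=\xi(t)$. By
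\eqref{e:repro},
$$\wh H=H-\Delta+\xi,\quad\text{where}\quad
  \Delta=\int_0^t(1-\chi)\,x^\tr\alpha\dd u.$$
Here $\E\xi=0$ and $\E\xi^2=\E\wh V\le\Lambda\bar v$. Expanding the
square gives
\begin{equation}\label{e:decomp}
\E(F-\wh H)^2+2\,\E F\xi-\E\wh V=R(F)+\zeta,
\end{equation}
with $\zeta=\E[\Delta\{2(F-H)+\Delta-2\xi\}]$. Now $\Delta=0$ on
$\Omega$, and $|x^\tr\alpha|\le(v\,\alpha^\tr S_0\alpha)^{1/2}
\le(nv)^{1/2}\bar h$. Hence $\E\Delta^2\le\Lambda^2nv\eps$, and the
Cauchy--Schwarz inequality yields
\begin{equation}\label{e:zeta}
|\zeta|\le K(\sqrt{n\eps}+n\eps)\{R(F)+v\}.
\end{equation}
Unless otherwise stated, $K$ is a constant depending only on $p$ and
$\Lambda$, which may change between occurrences. The problem is thus to
estimate the covariance $\E F\xi$.

For a word $\iota=(i_1,\ldots,i_l)$ with letters in $\{1,\ldots,n\}$,
repetitions allowed, write $|\iota|=l$ and
$$w_\iota(u)=k_{i_1}(u)L_{i_1i_2}(u)\cdots L_{i_{l-1}i_l}(u),\qquad
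  \nabla_\iota=\nabla_{i_1}\cdots\nabla_{i_l}.$$
Note that $\nabla_\iota=\nabla_B$, with $B$ the set of letters of
$\iota$. Let $\iota j$ be $\iota$ with the letter $j$ appended. For the
empty word, $\nabla_\iota F=F$ and $w_{\iota j}=k_j$. Define the
statistics
\begin{equation}\label{e:U}
U_l=\sum_{|\iota|=l}\sum_j(\rho_j\nabla_\iota F)
     \int_0^tw_{\iota j}\dd N_j\quad\text{for }l\ge0.
\end{equation}
Our covariance estimate of order $m\ge1$ is
\begin{equation}\label{e:c}
\wh c_m(F)=F\wh H-\sum_{l=0}^{m-1}U_l
 =\sum_j(\nabla_jF)\int_0^tk_j\dd N_j-\sum_{l=1}^{m-1}U_l.
\end{equation}

\begin{lemma}\label{l:identity}
Under {\rm(A)}, $\E\wh c_m(F)=\E F\xi+\E D_m$, where
$$D_m=\sum_{|\iota|=m}(\nabla_\iota F)\int_0^tw_\iota h_{i_m}\dd u.$$
\end{lemma}

\begin{proof}
The variable $\rho_j\nabla_\iota F$ does not depend on $Z_j$, and
$w_{\iota j}(u)$ is $Y_j(u)$ times a function of the other records.
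So \eqref{e:comp} applies. As
$\rho_j\nabla_\iota=\nabla_\iota-\nabla_{\iota j}$, it gives
$$\E U_l=\E\sum_{|\iota|=l}\sum_j
  (\nabla_\iota F-\nabla_{\iota j}F)\int_0^tw_{\iota j}h_j\dd u.$$
By \eqref{e:repro}, $\sum_jw_{\iota j}h_j$ equals $w_\iota h_{i_l}$ if
$l\ge1$, and $\chi\,x^\tr\alpha$ if $l=0$. Thus
$\E U_l=\E D_l-\E D_{l+1}$, where $D_0=F(H-\Delta)=F(\wh H-\xi)$.
Summing over $l<m$ proves the claim.
\end{proof}

For a discontinuous $F$ the differences $\nabla_\iota F$ need not be
small. The mean of $D_m$ is nevertheless small, because the differences
can be transferred from $F$ to a family of orthogonal variables.

\begin{lemma}\label{l:rem}
Under {\rm(A)}, for every $m\ge1$,
\begin{equation}\label{e:rem1}
(\E D_m)^2\le\Lambda^2\,\bar v\,(m/p)^m(2\lambda/p)^{m-1}\,\Var F.
\end{equation}
If $1\le m\le\nu/\{2\log(6000/p^2)\}$, then also
\begin{equation}\label{e:rem2}
(\E D_m)^2\le2\Lambda^2\,n\bar v\,4^{-m}\,\Var F.
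\end{equation}
\end{lemma}

\begin{proof}
Let $W_B(u)$ be the sum of $w_\iota h_{i_m}$ over the words of length
$m$ whose set of letters is $B$. Then
$D_m=\int_0^t\sum_BW_B\nabla_BF\dd u$. Also, $W_B(u)=0$ unless
$1\le|B|\le m$ and all members of $B$ are at risk at $u$.

Fix $u$, and let ${\rm E}_u$ be expectation given
$Y_1(u),\ldots,Y_n(u)$. Under this conditioning the $W_B$ are constants
and the records are still independent. For $i$ at risk put
$$p_i=\Pr\{Z_i=\circ\mid Y_i(u)=1\}\ge p\quad\text{and}\quad
  \eta_i=1-\one\{Z_i=\circ\}/p_i.$$
The $\eta_i$ are conditionally independent, with mean zero and variance
$(1-p_i)/p_i\le1/p$. For $B$ inside the risk set,
${\rm E}_u\rho_BF={\rm E}_u\{F\prod_{i\in B}(1-\eta_i)\}$. Expanding
$\prod_{i\in B}(1-\rho_i)$ therefore gives
${\rm E}_u\nabla_BF={\rm E}_u(F\prod_{i\in B}\eta_i)$. Hence
$$\E D_m=\int_0^t\E\{F\Psi(u)\}\dd u,\quad\text{where}\quad
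  \Psi(u)=\sum_BW_B\prod_{i\in B}\eta_i.$$
The products are conditionally centred and orthogonal. It follows that
\begin{equation}\label{e:bessel}
|\E D_m|\le(\Var F)^{1/2}\int_0^t
  \Bigl\{p^{-m}\,\E\sum_BW_B(u)^2\Bigr\}^{1/2}\dd u.
\end{equation}
It remains to bound $\sum_BW_B^2$ for a fixed $u$ and a fixed risk set
with $\chi(u)=1$.

At most $m^m$ words share a set of letters. Use the Cauchy--Schwarz
inequality, and then sum over $i_m,i_{m-1},\ldots,i_1$ in turn by means
of \eqref{e:squares}. The result is
$$\sum_BW_B^2\le m^m\bar h^2\sum_{|\iota|=m}w_\iota^2
  \le m^m\bar h^2\,\bar v\,(2\lambda/p)^{m-1},$$
which proves \eqref{e:rem1}.

For \eqref{e:rem2} we must avoid the factor $m^m$. Consider the
multilinear polynomial $g(y)=\sum_BW_B\prod_{i\in B}y_i$. Let $k$ and
$h^Y$ be the vectors with components $k_i$ and $Y_ih_i$; both lie in the
range of $L$. For $y\in\{0,1\}^n$ we thus have
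$$g(y)=\sum_{|\iota|=m}w_\iota h_{i_m}y_{i_1}\cdots y_{i_m}
      =k^\tr\{L\,{\rm diag}(y)\,L\}^m\,h^Y,$$
and
$$\|L\,{\rm diag}(y)\,L\|
 =\sup_{a\ne0}\frac{\sum_iy_iY_i(a^\tr x_i)^2}{a^\tr S(u)a}
 \le\min\Bigl\{1,\ \frac2p\Bigl\|\sum_iy_iP_i\Bigr\|\Bigr\}.$$
Let the $y_i$ be independent zero-one variables with a common mean
$q\in[\gamma,2\gamma]$. By \eqref{e:nu}, $\|\sum_iy_iP_i\|\le3\gamma$
outside an event of probability at most $e^{-\nu}$. So
$${\rm E}_q\,g(y)^2\le\Gamma,\quad\text{where}\quad
  \Gamma=n\bar v\bar h^2\{(6\gamma/p)^{2m}+e^{-\nu}\}.$$
Re-expand $g(y)=\sum_{|B|\le m}g_B(q)\prod_{i\in B}(y_i-q)$. Each $g_B$
is a polynomial of degree at most $m$, and $g_B(0)=W_B$. Orthogonality
gives ${\rm E}_q\,g(y)^2=\sum_B\{q(1-q)\}^{|B|}g_B(q)^2$, so that
$$\sum_Bg_B(q)^2\le(2/\gamma)^m\,\Gamma\quad
  \text{for all }q\in[\gamma,2\gamma].$$

We now extrapolate to $q=0$. By the extremal property of Chebyshev
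polynomials, a polynomial of degree at most $m$ which is bounded in
absolute value by one on $[\gamma,2\gamma]$ is bounded at zero by
$(3+\sqrt8)^m\le6^m$. Applying this to $\sum_Ba_Bg_B(q)$, for all unit
vectors $(a_B)$, we find
$$p^{-m}\sum_BW_B^2\le\Bigl(\frac{72}{p\gamma}\Bigr)^m\Gamma
 =n\bar v\bar h^2\Bigl\{\Bigl(\frac{2592\gamma}{p^3}\Bigr)^m
  +\Bigl(\frac{72}{p\gamma}\Bigr)^me^{-\nu}\Bigr\}.$$
Since $\gamma=10^{-5}p^3$ and $e^{-\nu}\le(p^2/6000)^{2m}$, each term in
the braces is at most $4^{-m}$. With \eqref{e:bessel} this gives
\eqref{e:rem2}.
\end{proof}

\section{Estimating the Risk of an Arbitrary Estimator}\label{s:risk}

Guided by \eqref{e:decomp}, define
\begin{equation}\label{e:R}
\wh R_m(F)=(F-\wh H)^2+2\,\wh c_m(F)-\wh V.
\end{equation}
Lemma \ref{l:identity} gives its bias exactly:
\begin{equation}\label{e:bias}
\E\wh R_m(F)-R(F)=2\,\E D_m+\zeta.
\end{equation}

\begin{theorem}\label{t:main}
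Assume {\rm(A)}. For every focus $(x,t)$, every square integrable
estimator $F$ and every $m\ge1$,
\begin{equation}\label{e:main}
|\E\wh R_m(F)-R(F)|\le K\,\theta\,\{R(F)+v\},
\end{equation}
where $K$ depends only on $p$ and $\Lambda$, and
$$\theta=\sqrt m\,(2m\lambda/p^2)^{(m-1)/2}+\sqrt{n\eps}+n\eps.$$
If $m\le\nu/\{2\log(6000/p^2)\}$, then \eqref{e:main} also holds with
$\theta=n2^{-m}$.
\end{theorem}

\begin{proof}
Insert Lemma \ref{l:rem} and \eqref{e:zeta} in \eqref{e:bias}, and use
$2(v\,\Var F)^{1/2}\le R(F)+v$. For the last statement note also that
$\eps\le e^{-\nu}\le4^{-m}$.
\end{proof}

\begin{corollary}\label{c:main}
{\rm(i)} Assume {\rm(A)}, $n\ge2$ and $\lambda\le p^2/(32\log n)$.
For $m=\lfloor p^2/(8\lambda)\rfloor$, inequality \eqref{e:main} holds
with $\theta=\exp\{-p^2/(32\lambda)\}$.

{\rm(ii)} Let $x_1,\ldots,x_n$ be drawn independently from a
distribution for which $\Sigma=\E x_1x_1^\tr$ is invertible and
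$\E\exp\{(a^\tr x_1)^2/\kappa^2\}\le2$ whenever $a^\tr\Sigma a=1$.
There is a $c=c(p,\kappa)>0$ such that, if $r\le cn$, the design has
the following property with probability at least $1-3e^{-cn}$.
Given the design, \eqref{e:main} holds with $m=\lfloor cn\rfloor$,
$\theta=e^{-cn/2}$ and $K=K(p,\Lambda,\kappa)$, for all models
satisfying {\rm(A)}, all $(x,t)$ and all square integrable $F$.
\end{corollary}

The covariates in (ii) need not be centred, so an intercept is allowed.

\begin{proof}
(i) Here $m\ge2$ and $2m\lambda/p^2\le1/4$. The first term of $\theta$
in Theorem \ref{t:main} is at most $\sqrt m\,2^{1-m}$, which is at most
a numerical constant times $\exp\{-p^2/(32\lambda)\}$. By
\eqref{e:eps} and $r\le n$,
$$\sqrt{n\eps}\le n\exp\{-p/(16\lambda)\}
  \le\exp\{-p^2/(32\lambda)\}.$$

(ii) The number $\nu$ is unchanged by invertible linear maps of the
covariates, so take $\Sigma=\Id$. We use two facts from Vershynin
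(2012, Lemmas 5.2 and 5.4, Theorem 5.39). First, there is a set
$\mathcal N$ of at most $9^r$ unit vectors such that
$\|G\|\le2\max_{a\in\mathcal N}|a^\tr Ga|$ for all symmetric $G$.
Secondly, the least singular value of the design matrix is at least
$\sqrt n-C_\kappa\sqrt r-s$ with probability at least
$1-2\exp(-c_\kappa s^2)$. For small $c$, therefore,
$S_0\succeq(n/2)\Id$ with probability at least $1-2e^{-cn}$.

Let $d=\lfloor c_0n\rfloor$. Markov's inequality and a union bound give
$$\Pr\Bigl\{\max_{|B|=d}\Bigl\|\sum_{i\in B}x_ix_i^\tr\Bigr\|
  >\frac{\gamma n}8\Bigr\}
  \le\binom nd9^r2^d\exp\Bigl(-\frac{\gamma n}{16\kappa^2}\Bigr).$$
Choose first $c_0$ and then $c$ so small that this is at most $e^{-cn}$
and that $1\le r\le cn$ forces $r\le\gamma d/12$. With probability at
least $1-3e^{-cn}$ we then have $\|\sum_{i\in B}P_i\|\le\gamma/4$
whenever $|B|=d$.

Fix such a design and a unit vector $a$. The nonnegative numbers
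$a^\tr P_ia$ sum to one, and the $d$ largest sum to at most $\gamma/4$.
Each of the others is at most $\gamma/(4d)$, and so is the sum of their
squares. Hoeffding's inequality, applied to these others, shows that for
any independent zero-one variables
$$\Pr\Bigl\{\Bigl|\sum_i(y_i-\E y_i)\,a^\tr P_ia\Bigr|>\gamma/2\Bigr\}
  \le2e^{-\gamma d/2}.$$
Thus $e^{-\nu}\le2\cdot9^re^{-\gamma d/2}\le e^{-\gamma d/4}$. After
reducing $c$ if necessary, the last part of Theorem \ref{t:main} applies
with $m=\lfloor cn\rfloor$. Finally, $n2^{-m}$ is at most $e^{-cn/2}$
times a constant depending on $c$.
\end{proof}

We next bound the size of the covariance estimate. The relevant feature
of $F$ is its sensitivity to a single record,
$$\sigma(F)^2=n\,\E\max_i(\nabla_iF)^2.$$

\begin{theorem}\label{t:size}
Under {\rm(A)}, $\E\wh c_m(F)^2\le Kp^{-m}\,v\,\sigma(F)^2$.
\end{theorem}

For fixed $m$, and in any dimension, $\wh c_m(F)$ is therefore of the
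natural order $R(F)+v$ as soon as $\sigma(F)^2$ is of that order.

\begin{proof}
Let $u<u'$ be successive event times with $\chi(u')=1$, and let $j$ have
the event at $u$. Then $S(u')\preceq S(u)-x_jx_j^\tr$, and the rank-one
inversion formula gives
$k_j(u)^2\le x^\tr S(u')^{-1}x-x^\tr S(u)^{-1}x$. Summing, and using
\eqref{e:squares} for the last event, we get $\wh V\le2\bar v$ almost
surely. The first sum on the right of \eqref{e:c} is at most
$(n\wh V)^{1/2}\max_j|\nabla_jF|$ in absolute value, so its second moment
is at most $2\bar v\sigma(F)^2$.

For $l\ge1$ put
$\phi_j(u)=\sum_{|\iota|=l}w_{\iota j}(u)\rho_j\nabla_\iota F$. There
are at most $n$ events, so the Cauchy--Schwarz inequality and
\eqref{e:comp} give
$$\E U_l^2\le n\,\E\sum_j\int_0^t\phi_j^2\dd N_j
  \le n\int_0^t\bar h\;\E\sum_j\phi_j^2\dd u.$$
Condition on the risk set at $u$, as in Lemma \ref{l:rem}. For $i$ at
risk, $\rho_i$ has norm at most $p^{-1/2}$ on the conditional $L^2$
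space. So has $\nabla_i$, since for a function $f$ of $Z_i$,
$${\rm E}_u\{f-f(\circ)\}^2={\rm Var}_uf+({\rm E}_uf\eta_i)^2
  \le p_i^{-1}{\rm Var}_uf.$$
Consider vectors of random variables indexed by the risk set, with
squared norm $\sum_i{\rm E}_uf_i^2$. The vector $(\phi_j)$ arises from
$(k_i\nabla_iF)$ in $l$ steps. Each step applies the projection $L$ and
then one of the diagonal operators $(\nabla_i)$ or $(\rho_i)$. Hence
$${\rm E}_u\sum_j\phi_j^2\le p^{-l}\,{\rm E}_u\sum_ik_i^2(\nabla_iF)^2
  \le p^{-l}\,\bar v\,{\rm E}_u\max_i(\nabla_iF)^2.$$
Thus $\E U_l^2\le\Lambda p^{-l}\bar v\sigma(F)^2$, and the triangle
inequality in $L^2$ finishes the proof.
\end{proof}

\section{The Corrected FIC and Its Weighted Version}\label{s:fic}

For submodel estimators in fixed dimension more can be said. In this
section we add the following condition.
\begin{itemize}
\item[(B)] The vectors $x,x_1,\ldots,x_n$ have length at most $b$, and
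$S_0\succeq(n/b)\,\Id$.
\end{itemize}
Positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend
here only on $p,\Lambda,r,b$.

For $I\subset\{1,\ldots,r\}$ let $x_I$, $x_{i,I}$ and $S_I(u)$ be the
corresponding subvectors and principal submatrix. The submodel
estimator, stopped in the same way as $\wh H$, is
$$\wt H_I=\sum_j\int_0^t\wt k_j\dd N_j,\quad\text{with}\quad
  \wt k_j=\chi Y_j\,x_I^\tr S_I^{-1}x_{j,I}.$$
Write $\mse_n(I)=nR(\wt H_I)$. The corrected criterion is
$$\fic_m(I)=n\,\wh R_m(\wt H_I)\quad\text{for }m\ge2.$$

In our notation, Hjort (2008) estimates the normalised variance and
squared bias by
$$n\sum_{i,j}\int_0^t\wt k_i^2L_{ij}\dd N_j\quad\text{and}\quad
  n(\wt H_I-\wh H)^2-n\sum_{i,j}\int_0^t(\wt k_i-k_i)^2L_{ij}\dd N_j.$$
These agree with his expressions on $\Omega$, since
$\sum_jL_{ij}\dd N_j$ is the fitted hazard increment of an individual
$i$ at risk. He truncates the second estimate at zero, which can only
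raise the score. We compare with the untruncated sum
$$\fic_0(I)=n(\wt H_I-\wh H)^2+nQ,\qquad
  Q=\sum_{i,j}\int_0^t(2\wt k_ik_i-k_i^2)L_{ij}\dd N_j.$$
Let $\beta(u)=\sum_i\wt k_i(u)h_i(u)$ be the drift of $\wt H_I$, and let
$\beta^{(j)}(u)$ be the same quantity computed with $Y_j(u)$ set to
zero.

\begin{theorem}\label{t:fic}
Assume {\rm(A)} and {\rm(B)}. There are constants $c$ and $C$, with
$cC\le1/2$, such that for all $I$ and all $2\le m\le cn$,
\begin{gather}
|\E\fic_m(I)-\mse_n(I)|\le n(Cm/n)^m+Ce^{-cn},\label{e:f1}\\
\Var\{\fic_m(I)-\fic_0(I)\}\le C/n.\label{e:f2}
\end{gather}
For the original criterion, $\E\fic_0(I)-\mse_n(I)=d_n+O(e^{-cn})$,
where
\begin{equation}\label{e:dn}
d_n=2n\,\E\sum_j\int_0^t\{\beta(u)-\beta^{(j)}(u)\}
     \int_0^uk_j(s)h_j(s)\dd s\dd u.
\end{equation}
\end{theorem}

The bias is thus $O(1/n)$ already for $m=2$, and it is exponentially
small for $m=\lfloor cn\rfloor$. In both cases
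$\fic_m=\fic_0-d_n+O_p(n^{-1/2})$, so to first order the correction
subtracts a constant. Section \ref{s:exact} shows that $d_n$ need not
tend to zero.

\begin{proof}
Take $F=\wt H_I$. For all data, $k_i$, $\wt k_i$ and $L_{ij}$ are
$O(1/n)$. Hence $|F|\le C$, and $|U_l|+|D_l|\le C^l$ for $l\ge1$. As
$\lambda\le b^3/n$, \eqref{e:eps} gives $\eps\le re^{-c_1n}$ with
$c_1=p/(8b^3)$.

We first show that on $\Omega$, for $|B|=d\ge1$,
\begin{equation}\label{e:diff}
|\nabla_BF|\le d!\,(C/n)^d\le(Cd/n)^d.
\end{equation}
For $y\in[0,1]^B$, with $y_j=0$ when $j\notin B$, put
$$f(y)=\sum_j(1-y_j)\int_0^tx_I^\tr\Bigl\{S_I
  +\sum_{i\in B}y_i(1-Y_i)x_{i,I}x_{i,I}^\tr\Bigr\}^{-1}x_{j,I}\dd N_j.$$
Replacing records by $\circ$ enlarges the risk sets and so keeps the data
in $\Omega$. The values of $f$ at the vertices of the cube are therefore
the $\rho_{B'}F$ with $B'\subset B$, and $(-1)^d\nabla_BF$ is the
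integral over the cube of the mixed derivative of $f$ in all $d$
variables. The inverse matrix has norm $O(1/n)$. Its mixed derivative in
$d'$ distinct variables is a sum of $d'!$ products, each containing
$d'+1$ such inverses and $d'$ bounded matrices. The mixed derivative of
$f$ is thus at most $n\,d!\,(C/n)^{d+1}+d\,(d-1)!\,(C/n)^d$ in absolute
value, which proves \eqref{e:diff}.

A uniformly drawn word of length $l$ has exactly $d$ distinct letters
with probability at most $\binom ld(l/n)^{l-d}$, as is seen by choosing
the positions where an earlier letter is repeated. Consequently, on
$\Omega$,
\begin{equation}\label{e:UD}
|U_l|+|D_l|\le C^l\sum_{d=1}^l\binom ld(l/n)^{l-d}(Cl/n)^d
  \le(C'l/n)^l.
\end{equation}
Choose $c$ so small that $cC'\le1/2$ and $C^{cn}\le e^{c_1n/4}$. Then
$|\E D_m|\le(C'm/n)^m+C^m\eps$, where the last term is exponentially
small. Now \eqref{e:f1} follows from \eqref{e:bias} and \eqref{e:zeta},
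after enlarging $C$ and reducing $c$.

By the same bounds, the $L^2$ norm of $\sum_{l=2}^{m-1}U_l$ is at most
$$\sum_{l\ge2}(C'l/n)^2\,2^{2-l}+mC^m\sqrt\eps=O(n^{-2}).$$
For \eqref{e:f2} it therefore suffices to show that
$G=2\wh c_2(F)-\wh V-Q$ has variance $O(n^{-3})$. This $G$ is a fixed
linear combination of sums over $j$, with two factors in each term, and
sums over $(i,j)$, with three factors in each term. Apart from the
indicator $N_j(t)$, the factors are among
$$\nabla_jF,\quad\rho_j\nabla_iF,\quad k_j(T_j),\quad k_i(T_j),\quad
  \wt k_i(T_j),\quad L_{ij}(T_j).$$
On $\Omega$ each factor is $O(1/n)$. It changes by $O(n^{-2})$ under
$\rho_a$ when $a$ is not an index of the term, by \eqref{e:diff} or by
the rank-one inversion formula. The terms having $a$ as an index
contribute $O(n^{-2})$ in total, both before and after the replacement.
Hence $\nabla_aG=O(n^{-2})$ on $\Omega$, while $|G|\le C$ always. The
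inequality of Efron and Stein (1981), in its form for independent
variables, says that $\Var G\le\sum_a\E(G-G_a)^2$ for any functions
$G_a$ not depending on $Z_a$. Taking $G_a=\rho_aG$ gives
$\Var G\le Cn(n^{-4}+\eps)=O(n^{-3})$.

Finally put $J=\E\sum_i\int_0^t\wt k_ik_ih_i\dd u$. From
\eqref{e:repro} we have $\E Q=2J-\E\wh V$. Since
$F=\sum_i\int_0^t\wt k_i\dd M_i+\int_0^t\beta\dd u$, the martingale
property gives $\E F\xi=J+\int_0^t\E\{\beta(u)\xi(u)\}\dd u$. So
\eqref{e:decomp} yields
$$\E\fic_0(I)-\mse_n(I)=-2n\int_0^t\E\{\beta(u)\xi(u)\}\dd u+n\zeta.$$
By \eqref{e:comp}, $\beta^{(j)}(u)\int_0^uk_j\dd M_j$ has mean zero.
The difference $\beta(u)-\beta^{(j)}(u)$ vanishes unless $Y_j(u)=1$, and
in that case $\int_0^uk_j\dd M_j=-\int_0^uk_jh_j\dd s$ almost surely.
Summing over $j$ gives \eqref{e:dn}.
\end{proof}

\begin{remark}
Computing $\fic_2$ takes $O(n^2)$ evaluations of $\wt H_I$. The higher
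terms can be sampled, in the manner of Rhee and Glynn (2015).
Independently for each $2\le l<m$, draw one summand of \eqref{e:U}
uniformly. Replace $U_l$ by $4^ln^{l+1}$ times this summand with
probability $4^{-l}$, and by zero otherwise. The mean is unchanged, and
the expected number of further evaluations is at most
$\sum_{l\ge2}2^l4^{-l}=1/2$. As in \eqref{e:UD}, the second moment of the
replacement is at most
$$C^l\sum_{d=1}^l\binom ld(l/n)^{l-d}(Cl/n)^{2d}+C^l\eps
  \le(C''l/n)^{l+1}+C^l\eps.$$
For small enough $c$ these bounds sum to $O(n^{-3})$. Thus \eqref{e:f1}
and \eqref{e:f2} hold for the sampled criterion too.
\end{remark}

Given several focuses $(x^{(a)},t_a)$, with estimators $F_a$ and fixed
weights $\omega_a\ge0$, the weighted criterion is
${\rm wFIC}_m=n\sum_a\omega_a\wh R_m(F_a)$. Neither $K$ nor $\theta$ in
\eqref{e:main} depends on the focus. Under (A) alone, the bias of
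${\rm wFIC}_m$ for $n\sum_a\omega_aR(F_a)$ is therefore at most
$K\theta\,n\sum_a\omega_a\{R(F_a)+v_a\}$, where $v_a$ is the value of
$v$ at $x^{(a)}$.

\section{Explicit Calculations and Lower Bounds}\label{s:exact}

We begin with a case where $d_n$ can be found. Let half the individuals
have $x_i=(1,0)^\tr$ and half $x_i=(1,1)^\tr$. Take
$\alpha(u)=(0,1)^\tr$, no censoring, $\tau=t=\Lambda$ and $p=e^{-t}$.
The focus is $x=(1,z)^\tr$, and $I=\{1\}$ gives the pooled
Nelson--Aalen estimator. Let $n_1(u)$ be the number at risk in the second
group. Outside an event of exponentially small probability, we have for
its members at risk
$$k_j=\frac z{n_1}\quad\text{and}\quad
  \beta-\beta^{(j)}=\frac{n/2}{(n/2+n_1)(n/2+n_1-1)}.$$
The first group has $h_j=0$ and adds nothing to \eqref{e:dn}. Since
$2n_1(u)/n\to e^{-u}$ uniformly in probability, bounded convergence gives
$$d_n\to4z\int_0^t\frac{1-e^{-u}}{(1+e^{-u})^2}\dd u
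  =4z\Bigl(\log\frac{1+p}{2p}-\frac{1-p}{1+p}\Bigr),$$
which is positive for $z>0$.

Let $\wh p$ be the binomial proportion of survivors in the second group.
On $\Omega$ both estimators are harmonic sums, and
$$\wt H_I=\log\{2/(1+\wh p)\}+O(1/n),\qquad
  \wh H=-z\log\wh p+O(1/n).$$
Choose $z=t^{-1}\log\{2/(1+p)\}$, so that both are consistent for
$H=zt$. By Taylor expansion their normalised risks tend to
$2p(1-p)/(1+p)^2$ and $2z^2(1-p)/p$. For $t=2$ the limits are as follows.
\begin{center}
\begin{tabular}{lcc}
 & submodel & full model\\ \hline
$\mse_n$, and the mean of $\fic_m$ & 0.18 & 1.02\\
the mean of $\fic_0$ & 0.94 & 1.02
\end{tabular}
\end{center}
The submodel is better by a factor of more than five, while on average
the original score reports a near tie.

We turn to the limits of what any risk estimate can do. The argument
builds on the classical observation that only polynomials in a binomial
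probability have unbiased estimators.

\begin{theorem}\label{t:lower}
Suppose there is a vector $a$ with $x^\tr a=1$ such that $x_i^\tr a=1$
for $d\ge1$ individuals and $x_i^\tr a=0$ for the rest. There are a
constant $C=C(p,\Lambda)$ and a one-parameter family of models satisfying
{\rm(A)} with the following properties, all suprema being over the
family. For all square integrable estimators $F$ and $F'$, and all
integrable statistics $\wh R$,
\begin{gather*}
\sup|\E\wh R-R(F)|\ge e^{-Cd},\\
\sup|\E\wh R-\{R(F)-R(F')\}|\ge e^{-Cd}\sup|\E(F-F')|.
\end{gather*}
\end{theorem}

\begin{proof}
Put $y_0=\min\{\Lambda,\log(1/p)\}$. For $0\le y\le y_0$ take no
censoring and
$$\alpha(u)=a\,\frac{1-e^{-y}}{t-(1-e^{-y})u}\,\one\{u\le t\}.$$
Then (A) holds and $H=y$. Each of the $d$ individuals has record $\circ$
with probability $e^{-y}$, and otherwise has an event at a time uniform
on $[0,t]$. All other records are $\circ$. The mean of any statistic is
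therefore a polynomial in $e^{-y}$ of degree at most $d$. In particular
$$f(y)=R(F)-\E\wh R=y^2+\sum_{k=0}^d(a_k+b_ky)e^{-ky}$$
for some real numbers $a_k$ and $b_k$.

Let $s=y_0/(2d+2)$ and $\Theta_kf(y)=f(y+s)-e^{-ks}f(y)$. These
operators commute, and $\Theta_k^2$ annihilates $(a_k+b_ky)e^{-ky}$.
For $0\le j\le d$,
\begin{equation}\label{e:prod}
\Pi_j=\prod_{0\le k\le d,\,k\ne j}|e^{-js}-e^{-ks}|
 \ge j!\,(d-j)!\,(se^{-y_0})^d
 \ge\Bigl(\frac{y_0e^{-y_0}}{8e}\Bigr)^d,
\end{equation}
since $j!\,(d-j)!\ge2^{-d}(d/e)^d$ and $ds\ge y_0/4$. Now
$(\prod_{k=0}^d\Theta_k^2f)(0)=2s^2\Pi_0^2$. The left side is a
combination of values of $f$ on $[0,y_0]$, and is at most
$4^{d+1}\sup|f|$. With \eqref{e:prod} this proves the first claim.

For the second, let $f=R(F)-R(F')-\E\wh R$. It has the same form without
the term $y^2$, and $\sum_kb_ke^{-ky}=-2\,\E(F-F')$. Applying
$\Theta_j\prod_{k\ne j}\Theta_k^2$ and evaluating at zero gives
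$$|b_j|\,se^{-js}\,\Pi_j^2\le2^{2d+1}\sup|f|.$$
Use \eqref{e:prod} and sum over $j$.
\end{proof}

In a one-way layout with $d$ individuals in each group, and the focus at
one of the groups, the theorem applies with $d=1/\lambda$. In any design
with an intercept, and the focus at a design point, it applies with
$d=n$. In both cases $v\le1$. For every estimator of bounded risk, the
exponents $1/\lambda$ and $n$ of Corollary \ref{c:main} are therefore of
the best possible order. The second inequality shows that the
obstruction remains if one asks only for differences between risks.

\section{Concluding Remarks}\label{s:end}

We close with four comments on the scope of the results.

\medskip
(1) Theorem \ref{t:main} covers the selected estimator $\wt H_{\wh I}$
and model averages, whose behaviour is raised as a question in Hjort
(2008). The selection must then be repeated on each modified data set.
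Under (A) and (B), a fixed order $m$ gives
$\theta=O(n^{-(m-1)/2})$, uniformly in the size of the omitted effects.

\medskip
(2) The optimality proved here concerns bias. For discontinuous rules
$\sigma(F)^2$ may be much larger than the risk, and the bound in
Theorem \ref{t:size} grows exponentially with $m$. We have shown that
exponentially small bias is free of first-order variance cost only in
the setting of Theorem \ref{t:fic}. Nor do we claim that selection by
$\fic_m$ always leads to a better final estimator.

\medskip
(3) The constants in the effective size $\nu$ are far from sharp. For
moderate samples the relevant results are the first bound of
Theorem \ref{t:main} and Theorem \ref{t:fic}, with $m$ small. The best
constants in the exponents remain to be found.

\medskip
(4) The record $\circ$ has positive probability, and this is why no
smoothness of $F$ is needed. Unbounded covariates, like the gamma
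variables in Hjort (2008), may force $p$ to decrease with $n$.
Lemmas \ref{l:identity} and \ref{l:rem} still apply, being explicit in
$p$ and $\Lambda$, but the rates they give are then slower.

\section*{References}

\begin{enumerate}
\item Aalen, O.O. (1980). A model for nonparametric regression analysis
of counting processes. {\it Lecture Notes in Statistics}, {\bf 2},
1--25. Springer, New York.

\item Andersen, P.K., Borgan, \O., Gill, R.D.~and Keiding, N. (1993).
{\it Statistical Models Based on Counting Processes.} Springer,
New York.

\item Chen, Y.~and Lei, L. (2025). Compound estimation for binomials.
arXiv:2512.25042.

\item Claeskens, G.~and Hjort, N.L. (2003). The focused information
criterion. {\it Journal of the American Statistical Association},
{\bf 98}, 900--916.

\item Claeskens, G.~and Hjort, N.L. (2026). Focused information
criteria. arXiv:2608.01082.

\item D\ae hlen, I., Hjort, N.L.~and Hob\ae k Haff, I. (2024). Accurate
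bias estimation with applications to focused model selection.
{\it Scandinavian Journal of Statistics}, doi:10.1111/sjos.12696.

\item Efron, B. (2004). The estimation of prediction error: covariance
penalties and cross-validation. {\it Journal of the American
Statistical Association}, {\bf 99}, 619--632.

\item Efron, B.~and Stein, C. (1981). The jackknife estimate of
variance. {\it Annals of Statistics}, {\bf 9}, 586--596.

\item Gandy, A.~and Hjort, N.L. (2009). Focused information criteria for
semiparametric linear hazard regression. arXiv:2603.02861.

\item Hjort, N.L. (2008). Focused information criteria for the linear
hazard regression model. In {\it Statistical Models and Methods for
Biomedical and Technical Systems}. Birkh\"auser, Boston.
arXiv:2605.04086.

\item Hudson, H.M. (1978). A natural identity for exponential families
with applications in multiparameter estimation. {\it Annals of
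Statistics}, {\bf 6}, 473--484.

\item Rhee, C.-H.~and Glynn, P.W. (2015). Unbiased estimation with
square root convergence for SDE models. {\it Operations Research},
{\bf 63}, 1026--1043.

\item Robins, J., Li, L., Tchetgen, E.~and van der Vaart, A. (2008).
Higher order influence functions and minimax estimation of nonlinear
functionals. {\it IMS Collections}, {\bf 2}, 335--421.

\item Stein, C. (1981). Estimation of the mean of a multivariate normal
distribution. {\it Annals of Statistics}, {\bf 9}, 1135--1151.

\item Tropp, J.A. (2012). User-friendly tail bounds for sums of random
matrices. {\it Foundations of Computational Mathematics}, {\bf 12},
389--434.

\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis
of random matrices. In {\it Compressed Sensing: Theory and
Applications}, 210--268. Cambridge University Press.
\end{enumerate}

\end{document}
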